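# Task Identifiability with Learned Priors: Ranks and Nothing Else

Claude

*Autonomous unpublished manuscript*

**Abstract.** A downstream task is identifiable if all equivalent fits of a generative model give it the same output. We ask which collections of tasks can be made identifiable by designing the generator class, when the prior is learned and the data do not constrain it. There are finitely many answers. If the prior has $r$ independent blocks, every identifiable function of finitely many latent codes is a function of the ranks of at most $r$ scalar features. These features depend on disjoint sets of blocks, and every identifiable latent edit merely copies blocks from its inputs. Triangular flows attain the resulting bound. For an unrestricted prior there are exactly five possibilities: nothing, a linear order, a betweenness, a circular order, or a separation relation. This list persists whenever the generators approximate all densities with worst-case total variation error below $1/4$, and $1/4$ is sharp. No continuity or algebraic structure is assumed of the generators.

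## 1 INTRODUCTION

Once a generative model is fit, its latent codes are compared, clustered and interpolated. These operations are reproducible only if equivalent fits give the same answers. Xi and Bloem-Reddy (2023) call this *task identifiability*, and characterize it as invariance under the model's indeterminacy transformations. They show that freezing the prior can make every task identifiable, and that learning it brings indeterminacies back.

Their criterion tests one task against one model. We ask the design question: **over all generator classes, which collections of tasks can be identifiable when the prior is learned?** One might expect an unlimited supply, since generators can be built to respect a metric, a tree, a clustering, or any other structure. Almost none of these is compatible with flexibility.

**Theorem (Informal Statement of Theorem 3.1).** *Suppose the data rule out no prior with $r$ independent blocks. Then, whatever the generator class, every identifiable function of finitely many latent codes is a rank statistic of at most $r$ scalar features.*

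Our first contribution is this theorem, together with the exact list of possibilities and a counterpart for tasks that generate data. Our second is a sharp robust version for one block: the list is unchanged until the worst-case approximation error reaches $1/4$.

The impossibility results of Hyvärinen and Pajunen (1999) and Locatello et al. (2019) exhibit indeterminacies of an unconstrained generator. They leave open what a well-chosen constraint can achieve. Later work treats particular models, such as those with mixture priors (Kivva et al., 2022). It also treats geometry computed through the generator (Syrota et al., 2025), and approximate or task-relative notions of identifiability (Nelson et al., 2026; Jiao et al., 2026). We know of no earlier classification of identifiable tasks over all generator classes.

The closest mathematical work lies elsewhere. Ranks are the maximal invariant of the increasing maps (Lehmann and Romano, 2005, Ch. 6), but there the order is given, whereas we must produce it. Our five cases are those of Cameron (1976), who classified the permutation groups that are transitive on subsets of each finite size. Ackerman et al. (2017) use reweighting and Cameron's theorem to determine which countable structures carry a unique exchangeable law. Our one-block case with zero error is a measurable relative of their result. Limit objects unchanged by restriction to subsets also appear in Coregliano and Razborov (2023). To make our list explicit for several blocks, we use a classification by Simon (2022), which extends Linman and Pinsker (2015).

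**Outline** Section 2 defines the tasks and our measure of flexibility. Section 3 gives the classification and Section 4 the threshold. Cited results are in Appendix A, proofs in Appendix B, and examples in Appendix C.

### 1.1 Triangular Flows and Two Clusters

Suppose the generators are the triangular monotone increasing (TMI) maps and the prior is unrestricted. Two fits may assign very different codes to the same data, but they agree on which of two codes has the larger first coordinate. If the prior has independent components, they agree on the order in every coordinate (Xi and Bloem-Reddy, 2023, Prop. 5.2). We will see that no equally flexible class does better.

Now suppose the generators either preserve or exchange two half-spaces. Whether two codes lie on the same side is then identifiable. This has a price, because a prior with weights $(3/4,1/4)$ can only be moved to weights $(3/4,1/4)$ or $(1/4,3/4)$. Some densities are therefore missed by $1/4$ in total variation. We will see that no task outside our list is cheaper.

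## 2 TASKS AND INDETERMINACIES

### 2.1 Model Definition

We use the setting of Xi and Bloem-Reddy (2023), with latent space $\mathbf Z=\mathbb R^d$. A parameter is a pair $\theta=(f,P)\in\mathcal F\times\mathcal P_z$. Generators are injective Borel maps with a common image, and the observation noise is ignorable. We assume that every prior has an almost everywhere (a.e.) positive Lebesgue density.

By their Lemma 2.1, $(f',P')$ gives the same data distribution as $\theta$ if and only if $A=f'^{-1}\circ f$ satisfies $A_\#P=P'$. These maps $A$ are the **indeterminacy transformations at $\theta$**. Each is *nonsingular*, meaning that it and its inverse preserve null sets. Let $G_\theta$ be the group they generate.

Our general results use only that $G_\theta$ is a group of nonsingular Borel automorphisms. They therefore also apply with several environments, taking $P$ to be the prior of any one of them.

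### 2.2 Readouts and Edits

Write $z=(z_1,\dots,z_m)$ for the codes $z_i=f^{-1}(x_i)$ of $m$ observations, and $Az=(Az_1,\dots,Az_m)$.

**Definition 1.** A **readout** is a Borel map $t$ from $\mathbf Z^m$ to a standard Borel space, with task output $t(z)$. It is **identifiable** at $\theta$ if $t(Az)=t(z)$ a.e. for every indeterminacy transformation $A$ at $\theta$.

**Definition 2.** An **edit** is a Borel map $s\colon\mathbf Z^m\to\mathbf Z$ such that $s_\#P^m$ has a density, with task output $f(s(z))$. It is **identifiable** at $\theta$ if $s(Az)=As(z)$ a.e. for every such $A$.

Distances, nearest-neighbour graphs, clusterings and test statistics are readouts. Shifts, interpolations and style mixing are edits. In both definitions the identity extends to all of $G_\theta$. Xi and Bloem-Reddy require equality at every input, so our impossibility statements also hold under their definition.

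### 2.3 How Far the Prior Can Move

Split the coordinates into consecutive blocks, $\mathbf Z=\mathbf Z_1\times\dots\times\mathbf Z_r$. Let $\mathcal Q_r$ be the set of absolutely continuous probability measures under which the blocks are independent. Thus $r=1$ allows every density, and $r=d$ is independent component analysis (ICA). Let $\mathrm{TV}(\mu,\nu)=\sup_B|\mu(B)-\nu(B)|$.

**Definition 3.** The **covering radius** at $\theta$ is
$$\delta_r(\theta)=\sup_{\nu\in\mathcal Q_r}\ \inf_{g\in G_\theta}\ \mathrm{TV}(g_\#P,\nu).$$

It is small in two common situations.

1. *The data do not constrain the prior.* If the priors that fit the data exactly are dense in $\mathcal Q_r$, then $\delta_r(\theta)=0$. With $r=d$, this covers every ICA model closed under increasing reparametrization of the components.

2. *The generators are flexible.* Let $\mathcal P_z$ contain all positive densities, and let $\mathcal F$ consist of nonsingular bijections of $\mathbb R^d$. Every $f'\in\mathcal F$ then fits the data with some prior, so $f^{-1}\circ f'\in G_\theta$. Hence
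$$\delta_1(\theta)\le\sup_{\nu\in\mathcal Q_1}\ \inf_{f'\in\mathcal F}\mathrm{TV}(f'_\#P,\nu).\tag{1}$$

The right side of (1) is the worst-case approximation error of $\mathcal F$ with its prior frozen at $P$. Álvarez-López et al. (2026) give conditions under which it vanishes for flows.

## 3 CHARACTERIZING IDENTIFIABLE TASKS

### 3.1 Readouts

Consider points $v_1,\dots,v_m\in\mathbb R^q$ with no ties in any coordinate. Their **rank matrix** $\operatorname{rk}(v)$ has as its $(i,j)$ entry the rank of $v_{ij}$ among $v_{1j},\dots,v_{mj}$. Each column is a permutation, so $\operatorname{rk}(v)\in\mathfrak S_m^q$.

A *cyclic shift* of a column adds a constant to it modulo $m$. A *signed permutation* of $[q]=\{1,\dots,q\}$ permutes the columns and reverses some of them by $k\mapsto m+1-k$.

**Theorem 3.1.** *Suppose $\delta_r(\theta)=0$. Then there are an integer $0\le q\le r$, a Borel map $u\colon\mathbf Z\to(0,1)^q$ with $u_\#P$ uniform, a set $C\subseteq[q]$, and a group $\Gamma$ of signed permutations preserving $C$, such that the following hold.*

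1. *Every identifiable readout, of any number of codes, is a.e. a function of $\operatorname{rk}(u(z_1),\dots,u(z_m))$.*
2. *A function of this matrix is identifiable if and only if it is unchanged by $\Gamma$ and by cyclic shifts of each column in $C$.*
3. *Up to null sets, the features $u_1,\dots,u_q$ depend on pairwise disjoint sets of blocks.*

*Every such triple $(q,C,\Gamma)$ occurs in some model with $\delta_r(\theta)=0$.*

Neither an order nor a preferred feature appears in the hypothesis. Part 3 says that the features are also disentangled: if $q=r$, each is a function of a single block.

**Corollary 3.2.** *If $\delta_r(\theta)=0$, an identifiable readout of $m$ codes takes at most $(m!)^r$ values outside a null set. TMI generators, with $\mathcal P_z$ the positive densities in $\mathcal Q_r$, attain this bound for every $m$.*

For latent causal models, only the roots of the graph count.

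**Corollary 3.3.** *Fix a directed acyclic graph on the $d$ coordinates, with $r$ roots. Suppose the total variation closure of $\{g_\#P:g\in G_\theta\}$ contains every density that factorizes according to the graph. Then Theorem 3.1 holds with $d$ singleton blocks and $q\le r$.*

### 3.2 Edits

**Theorem 3.4.** *Suppose $\delta_r(\theta)=0$ and $s$ is an identifiable edit. Then for a.e. $z$ and every $j$, the $j$-th block of $s(z)$ equals the $j$-th block of one of $z_1,\dots,z_m$.*

Style mixing has this form, and it is identifiable under componentwise indeterminacies. Nonzero shifts, midpoints and analogies $z_1-z_2+z_3$ do not. No generator class with $\delta_r(\theta)=0$ makes them identifiable.

## 4 A SHARP THRESHOLD

One might hope to identify a richer task by giving up a little flexibility. With one block this is impossible.

**Theorem 4.1.** *If $\delta_1(\theta)<1/4$, the conclusions of Theorem 3.1 hold with $r=1$. They fail for a model with $\delta_1(\theta)=1/4$.*

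Below the threshold, the identifiable readouts are therefore exactly the functions of one of five structures.

| Structure | Basic identifiable question | Codes |
|---|---|---|
| None | None | – |
| Linear order | Is $u(z_1)<u(z_2)$? | 2 |
| Betweenness | Is $u(z_2)$ between $u(z_1)$ and $u(z_3)$? | 3 |
| Circular order | Are $u(z_1),u(z_2),u(z_3)$ clockwise on $\mathbb R/\mathbb Z$? | 3 |
| Separation | Do $u(z_1),u(z_2)$ separate $u(z_3),u(z_4)$ on $\mathbb R/\mathbb Z$? | 4 |

In particular, if no nonconstant readout of four codes is identifiable, then none of any number of codes is. Arbitrarily small positive radii occur (Appendix C.3), so the theorem goes strictly beyond the case $\delta_1=0$.

Continuous-valued tasks carry the largest possible price.

**Proposition 4.2.** *For any identifiable readout of $m$ codes, some set of at most $(m!)^r$ values has $P^m$-probability at least $(1-\delta_r(\theta))^m$. Hence an identifiable readout with an atomless distribution forces $\delta_r(\theta)=1$.*

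This applies to Euclidean distances, inner products and ratios of volumes. Models identifiable up to affine maps, such as those of Kivva et al. (2022), therefore have covering radius 1.

## 5 CONCLUSION

When the data leave the prior free, designing the generator class amounts, for readouts, to choosing at most $r$ scalar features and one of finitely many rank structures on them. Triangular flows already reach this limit. Identifying more requires restricting the prior, or choosing generators for which the data rule some priors out.

### 5.1 Limitations

Our readouts see the fitted model only through the codes. Tasks that also consult $P$ or $f$, such as those based on pullback metrics, can identify more. The features are only measurable, and the proof gives no procedure for estimating them. We do not know the threshold for $r\ge2$, or whether it is positive. All results concern exactly equivalent fits rather than finite-sample error.

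## A DEFINITIONS AND PRELIMINARIES

Write $G=G_\theta$. A Borel set $R\subseteq\mathbf Z^m$ is **invariant** if its indicator is an identifiable readout. Invariant sets are closed under Boolean operations, permuting arguments, and adding dummy arguments.

The **shadow** of $R\subseteq\mathbf Z^{m+1}$ is the set of $z\in\mathbf Z^m$ for which $\{y:(z,y)\in R\}$ has positive measure. By Fubini's theorem and nonsingularity, the shadow of an invariant set is invariant.

We use the product Ramsey theorem (Graham et al., 1990), applied once for each subset size.

**Theorem A.1.** *Given $r,m,\ell,\kappa$, there is $N$ with the following property. For each $k\le m$, colour $\binom{[N]}k^r$ with $\kappa$ colours. Then there are $I_1,\dots,I_r\subseteq[N]$ of size $\ell$ such that each $\prod_j\binom{I_j}k$ is monochromatic.*

Let $\mathbb D\subset(0,1)^q$ be countable and dense, with no two points sharing a coordinate. With its coordinate orders, $\mathbb D$ is the Fraïssé limit of finite sets with $q$ linear orders. A *reduct* is a structure on $\mathbb D$ whose relations are first-order definable from these orders. Definability is always without parameters.

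**Theorem A.2** (Cameron, 1976, for $q=1$; Linman and Pinsker, 2015, for $q=2$; Simon, 2022). *For every reduct of $\mathbb D$ there are sets $C\subseteq J\subseteq[q]$ and a group $\Gamma$ of signed permutations of $J$, preserving $C$, with the following property. Keep the orders in $J\setminus C$ as linear orders, and turn those in $C$ into circular orders. The automorphisms of the reduct are exactly the bijections that permute and reverse these orders according to an element of $\Gamma$.*

Back-and-forth and the Ryll-Nardzewski theorem give the form we need. A set of tuples of distinct points is definable in the reduct exactly when it is determined by the columns $J$ of the rank matrix, and is unchanged by $\Gamma$ and by cyclic shifts of the columns in $C$. Part 1 of Theorem 3.1 does not rely on this result.

## B PROOFS

We first show that any finite set of readouts looks like a set of rank statistics under some product prior. This adapts the classical use of Ramsey's theorem to find chainable substructures (Fraïssé, 2000).

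**Lemma B.1.** *Let $c_k\colon\mathbf Z^{m_k}\to F$, $k\le K$, be Borel maps into a finite set, and let $\eta>0$. There are $\nu\in\mathcal Q_r$, functions $\tau_k\colon\mathfrak S_{m_k}^r\to F$, and i.i.d. pairs $(Z_i,V_i)$ with $Z_i\sim\nu$ and $V_i$ uniform on $(0,1)^r$, such that*
$$\mathbb P\big[c_k(Z_1,\dots,Z_{m_k})\ne\tau_k(\operatorname{rk}(V_1,\dots,V_{m_k}))\big]\le\eta\qquad(k\le K).$$
*Each block marginal of $\nu$ is a mixture of uniform laws on cubes whose projections to any one axis are pairwise disjoint.*

*Proof.* Let $m=\max m_k$, choose $\ell\ge m$ with $rm^2/\ell\le\eta/2$, and take $N$ from Theorem A.1 with $\kappa=|F|^{K(m!)^r}$.

Consider $w=(w_{j,a})\in\prod_j\mathbf Z_j^N=\mathbb R^{dN}$. For $\mathbf a\in[N]^r$, put $w_{\mathbf a}=(w_{j,a_j})_j\in\mathbf Z$. Call a tuple of multi-indices *tie-free* if any two of them differ in every coordinate. As $w$ varies, the table of values $c_k(w_{\mathbf a_1},\dots,w_{\mathbf a_{m_k}})$, over all $k$ and all tie-free tuples, has finitely many possibilities. So it equals some fixed table $\chi$ on a set $W$ of positive measure.

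Take a Lebesgue density point of $W$ whose real coordinates are all distinct. Around it choose a cube $\prod_{j,a}B_{j,a}$, small enough that its sides are disjoint and $W$ fills at least a fraction $1-\eta/2$ of it. Put $B_{\mathbf a}=\prod_jB_{j,a_j}$. For a tie-free tuple, $(w_{\mathbf a_1},\dots,w_{\mathbf a_{m_k}})$ is a coordinate projection of $w$. Hence $c_k$ equals the corresponding entry of $\chi$ on at least a fraction $1-\eta/2$ of $\prod_iB_{\mathbf a_i}$.

A tie-free tuple is specified by $r$ subsets of $[N]$ and a rank matrix. Thus $\chi$ colours $r$-tuples of subsets by functions of the rank matrix. Theorem A.1 gives sets $I_j$ of size $\ell$ on which the entries of $\chi$ are functions $\tau_k$ of the rank matrix alone.

Given a uniform $V\in(0,1)^r$, let $a_j$ be the $\lceil\ell V_j\rceil$-th smallest element of $I_j$, and draw $Z$ uniformly from $B_{\mathbf a}$. The law $\nu$ of $Z$ has the stated form. Among $m$ independent copies, the multi-indices have a tie with probability at most $rm^2/\ell$. Otherwise they have the same rank matrix as the $V_i$. Adding the two errors proves the lemma. ∎

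### B.1 Proof of Theorem 3.1

Let $t$ be identifiable. Then $t_\#(g_\#P)^m=t_\#P^m$ for all $g\in G$. Since $\mathrm{TV}(\mu^m,\nu^m)\le m\,\mathrm{TV}(\mu,\nu)$, the hypothesis $\delta_r=0$ gives
$$t_\#\nu^m=t_\#P^m\quad\text{for every identifiable }t\text{ and every }\nu\in\mathcal Q_r.\tag{2}$$
We deduce parts 1–3 from (2) alone. Steps 2 and 3 adapt the coupling and twin arguments used for exchangeable arrays and graph limits (Kallenberg, 2005; Lovász, 2012).

**Step 1: the joint law of all readouts.** Choose invariant sets $R_k\subseteq\mathbf Z^{m_k}$, $k\ge1$, that are dense in measure among the invariant sets of each arity. For each $K$, apply Lemma B.1 to the first $K$ indicators with $\eta=1/K$, obtaining $\nu_K$ and functions $\tau_k^K$. For fixed $k$ there are finitely many possible functions. Along a diagonal subsequence, each $\tau_k^K$ is therefore eventually equal to some $\tau_k$.

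Let $(Z_i)$ be i.i.d. from $P$, and let $(V_i)$ be i.i.d. uniform on $(0,1)^r$. Consider the arrays
$$Y=\big(\mathbf 1_{R_k}(Z_{i_1},\dots,Z_{i_{m_k}})\big),\qquad Y'=\big(\tau_k(\operatorname{rk}(V_{i_1},\dots,V_{i_{m_k}}))\big),$$
indexed by $k$ and by tuples of distinct integers.

Any $n$ entries of $Y$ form an identifiable readout. By (2), their law is unchanged when $P$ is replaced by $\nu_K$. For large $K$ in the subsequence, that law is within $n/K$ of the law of the corresponding entries of $Y'$. Hence $Y$ and $Y'$ have the same law.

**Step 2: a coupling of single points.** Draw the common array first. Then draw the sequences $(Z_i)$ and $(V_i)$ independently from their conditional laws given it. Finite permutations of the indices preserve both sequence laws and commute with forming the arrays. By uniqueness of disintegration, the sequence of pairs $(Z_i,V_i)$ is exchangeable.

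By de Finetti's theorem, the pairs are conditionally i.i.d. with a random law $\gamma$. By the law of large numbers, $\gamma$ almost surely has first marginal $P$ and uniform second marginal. Since $Y=Y'$ almost surely, we can fix one such $\gamma$ for which
$$\mathbf 1_{R_k}(z_1,\dots,z_{m_k})=\tau_k(\operatorname{rk}(v_1,\dots,v_{m_k}))\quad\gamma^{m_k}\text{-a.e., for all }k.\tag{3}$$

**Step 3: the features.** Call column $j$ *essential* if some $\tau_k$ depends on it. Call $v,v'\in(0,1)^r$ *twins* if replacing $v$ by $v'$, in any one argument of any $\tau_k\circ\operatorname{rk}$, leaves the value unchanged for a.e. choice of the other arguments. This is an equivalence relation, and coordinatewise increasing diffeomorphisms preserve it.

We claim that twins agree in every essential coordinate. Suppose $v,v'$ are twins and $v_j\ne v_j'$. Apply an increasing diffeomorphism of coordinate $j$ that fixes $v_j$ and moves $v_j'$. It sends $v'$ to another twin $v''$ of $v$. So $v'$ and $v''$ are twins that differ only in coordinate $j$.

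Every unordered pair differing only in coordinate $j$ is an image of this pair, and so is a pair of twins. Resampling the $j$-th coordinates of independent uniform arguments, one at a time, therefore almost surely leaves every $\tau_k$ unchanged. Any two rank matrices differing only in column $j$ arise this way with positive probability. So $j$ is not essential, which proves the claim.

Write $\gamma(dz,dv)=P(dz)\gamma_z(dv)$. By (3) and Fubini's theorem, for a.e. $z$, two independent draws from $\gamma_z$ are almost surely twins. The essential coordinates of $v$ are thus a Borel function $u(z)$. Relabel them $1,\dots,q$. Then $u_\#P$ is uniform, and (3) says that each $R_k$ is a.e. a union of the cells $\{\operatorname{rk}u=\pi\}$.

There are finitely many such unions in each arity, so by density every invariant set is a.e. one of them. An identifiable readout is therefore a.e. constant on each cell. This proves part 1.

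**Step 4: the exact list.** Parts 2 and 3 are trivial if $q=0$, so let $q\ge1$. Let $\mathcal R_m$ consist of the sets $E\subseteq\mathfrak S_m^q$ for which $\{\operatorname{rk}u\in E\}$ is invariant. Call a relation on $\mathbb D$ *good* if, for each pattern of equalities among its arguments, it holds exactly when the rank matrix of the distinct arguments lies in a fixed member of the appropriate $\mathcal R_m$.

Equality is good. Good relations are closed under Boolean operations and under permuting, identifying or adding variables.

They are also closed under existential quantification. If the witness equals another argument, this is identification of variables. For a new witness, let $E\in\mathcal R_{m+1}$, and let $E'$ consist of the rank matrices obtained by deleting the last point. Because $\mathbb D$ is dense, a tuple extends to one with rank matrix in $E$ exactly when its own rank matrix is in $E'$. Because $u_\#P$ is uniform, $\{\operatorname{rk}u\in E'\}$ is a.e. the shadow of $\{\operatorname{rk}u\in E\}$. Hence $E'\in\mathcal R_m$.

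The good relations are thus exactly the definable relations of a reduct of $\mathbb D$. Apply Theorem A.2. All $q$ columns are essential, so $J=[q]$. This proves part 2.

**Step 5: independence under every product prior.** Let $E_{n,\epsilon}$ be the set of $n\times q$ rank matrices $\pi$ such that
$$\Big|\frac1n\#\{i:\pi_{ij}\in I_j\text{ for all }j\}-\prod_j\frac{|I_j|}n\Big|\le\epsilon$$
for all cyclic intervals $I_1,\dots,I_q$ of ranks. Cyclic shifts and signed permutations preserve this set, so $E_{n,\epsilon}\in\mathcal R_n$ by part 2.

Under $P$ the features are uniform on the cube. By the Glivenko–Cantelli theorem, the probability of $E_{n,\epsilon}$ tends to 1 as $n\to\infty$. By (2), the same holds under every $\nu\in\mathcal Q_r$.

The sample points whose $j$-th feature lies in a fixed interval $U_j$ occupy an interval of ranks. The law of large numbers, followed by $\epsilon\to0$, gives
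$$\nu(u_j\in U_j\text{ for all }j)=\prod_j\nu(u_j\in U_j).$$
So the features are independent under every $\nu\in\mathcal Q_r$.

**Step 6: disjoint blocks.** Let $a,b$ be two distinct features. Let $\rho_j$ be the standard Gaussian on $\mathbf Z_j$, and partition each $\mathbf Z_j$ into finitely many cells of positive measure. For positive weights $x_{j,c}$, put
$$\nu_x=\bigotimes_j\sum_cx_{j,c}\,\rho_j(\cdot\mid c),\qquad \Lambda_h(x)=\int h\,d\nu_x,\qquad \lambda_j(x)=\sum_cx_{j,c}.$$
The polynomial $\Lambda_h$ is linear in each group of variables $x_{j,\cdot}$, and its coefficients are the averages of $h$ over product cells. Step 5 gives the polynomial identity
$$\Lambda_a\Lambda_b=\Lambda_{ab}\prod_j\lambda_j.$$

Fix $j$. The linear form $\lambda_j$ is prime, so it divides $\Lambda_a$ or $\Lambda_b$. If it divides $\Lambda_a$, the quotient does not involve $x_{j,\cdot}$. The cell averages of $a$ then do not depend on the cell in block $j$, and likewise for $b$.

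Take refining partitions that generate the Borel sets. One of the two alternatives occurs infinitely often. By martingale convergence, $a$ or $b$ is a.e. a function of the blocks other than $j$. So each block influences at most one feature, which proves part 3.

Appendix C.1 shows that every triple occurs. ∎

### B.2 Proofs of Corollaries 3.2 and 3.3

The bound in Corollary 3.2 counts rank matrices. For attainment, recall that any two positive densities are connected by an a.e. unique TMI map (Bogachev et al., 2005). Every positive prior in $\mathcal Q_r$ therefore fits the data, so $\delta_r=0$. By uniqueness, the TMI map between two block products acts blockwise. It thus preserves the order of the first coordinate of each block. The rank matrix of these $r$ coordinates is identifiable and takes $(m!)^r$ values.

For Corollary 3.3, densities with independent coordinates factorize according to any graph. So Theorem 3.1 applies with $d$ blocks, giving some $(q,C,\Gamma)$.

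Now choose one parent for each non-root vertex. This splits the coordinates into $r$ rooted trees, which we relabel and use as blocks. Under a prior from Lemma B.1, any one coordinate of a block determines that block's cube. Given the cube, the coordinates are independent. Such a prior factorizes according to the forest, and hence according to the graph.

Steps 1–3 use (2) only for these priors. So identifiable readouts take at most $(m!)^r$ values. Part 2, for the $d$ singleton blocks, supplies one with at least $(m!)^q/(m^q|\Gamma|)$ values. Letting $m\to\infty$ gives $q\le r$. ∎

### B.3 Proof of Theorem 3.4

For $K>0$ and an absolutely continuous probability measure $\nu$, define
$$\Phi_K(\nu)=\sup_B\big[s_\#\nu^m(B)-K\nu(B)\big].$$
This is continuous in total variation, and identifiability gives $\Phi_K(g_\#\nu)=\Phi_K(\nu)$ for $g\in G$. Hence $\Phi_K(\nu)=\Phi_K(P)$ for all $\nu\in\mathcal Q_r$. Since $s_\#P^m\ll P$, we have $\Phi_K(P)\to0$ as $K\to\infty$. Therefore $s_\#\nu^m\ll\nu$ for all $\nu\in\mathcal Q_r$.

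Let $S\subseteq\mathbf Z_j$ be a nonempty finite union of open rational boxes. Choose $\nu\in\mathcal Q_r$ with density positive exactly where block $j$ lies in $S$. Then, for a.e. input whose $j$-th blocks all lie in $S$, the $j$-th block of the output lies in $S$.

Discard the exceptional null sets for all of these countably many $S$. The intersection of the sets $S$ that contain a given finite set is that finite set. The conclusion follows. ∎

### B.4 Proof of Theorem 4.1

Call a subset of $\mathbf Z^m$ *symmetric* if permuting the arguments preserves it. We show that $\delta_1<1/4$ forces every symmetric invariant set to be null or conull.

This suffices. For any invariant $R$, the average of $\mathbf 1_R$ over permutations of its arguments is then a.e. constant. So $\nu^m(R)$ is the same for all $\nu\in\mathcal Q_1$. This is (2), and Appendix B.1 applies.

The constant $1/4$ comes from a weighted hypergraph. For $m\ge2$, put $b=m-1$. The vertices of $H_h$ are the nodes of the complete $b$-ary tree of depth $h$. An edge consists of an internal node together with one leaf from the subtree of each of its children, so edges have $m$ vertices. For $h\ge1$, give each leaf weight $1/(2b^h)$, and each node at depth $k<h$ weight $1/(2hb^k)$. These weights $w_v$ sum to 1.

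**Lemma B.2.** *A vertex set $I$ containing no edge of $H_h$ has weight at most $\frac12+\frac m{2h}$.*

*Proof.* Call an internal node *deficient* if the subtree of one of its children has no leaf in $I$. Every internal node in $I$ is deficient.

Walk down from the root, choosing children uniformly. Let $p$ be the probability of ending in $I$, and let $K$ be the number of deficient nodes visited. Then $w(I)\le p/2+\mathbb E K/(2h)$.

At each deficient node, the walk enters a subtree with no leaf in $I$ with probability at least $1/b$. So the probability that $K\ge k$ and the walk ends in $I$ is at most $(1-1/b)^k$. Summing over $k\ge1$, and using $K\le h$ on the other walks, gives $\mathbb EK\le(b-1)+(1-p)h$. ∎

**Lemma B.3.** *Let $R\subseteq\mathbf Z^m$ be symmetric with conull shadow, and let $S\subseteq\mathbf Z$ have positive measure. For every $h\ge0$, a positive-measure set of placements $(z_v)_{v\in H_h}$ has all leaves in $S$ and all edges in $R$.*

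*Proof.* We use induction on $h$, for all $S$ at once. The case $h=0$ is a single leaf.

For $h\ge1$, start with a root $y$ and temporary leaves $x_1,\dots,x_b\in S$ such that $(x_1,\dots,x_b,y)\in R$. These placements have positive measure because the shadow is conull. We replace each $x_i$ in turn by a copy of $H_{h-1}$. Each edge through $x_i$ is replaced by the edges obtained by substituting one new leaf for $x_i$.

Consider one replacement. By Fubini's theorem, for a positive-measure set of positions of the other current vertices, the admissible positions of $x_i$ form a positive-measure set $S'\subseteq S$. By induction, $H_{h-1}$ has a positive-measure set of admissible placements with leaves in $S'$. Each substituted edge contains just one new leaf, so it lies in $R$ by the definition of $S'$. By Fubini's theorem again, the enlarged placements have positive measure. After $b$ replacements we obtain $H_h$. ∎

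*Proof of Theorem 4.1.* Suppose some symmetric invariant $R\subseteq\mathbf Z^m$ is neither null nor conull, and take $m$ minimal. We show that $\delta_1\ge1/4$.

If $m=1$, every $g_\#P$ gives $R$ the same mass. Densities supported on $R$ and on its complement then show $\delta_1\ge1/2$. So let $m\ge2$.

*A prior that avoids $R$.* Apply Lemma B.1 to $\mathbf 1_R$, with $r=1$ and $\eta<1/(2\,m!)$. We claim that the resulting $\tau$ is constant. If $\tau(\pi)\ne\tau(\pi')$, fix the reordering of the sample that turns ranks $\pi$ into $\pi'$. Since $R$ is symmetric, whenever the ranks equal $\pi$ the approximation fails for the original sample or for the reordered one. This gives $1/m!\le2\eta$, a contradiction.

Let $\eta\to0$, and replace $R$ by its complement if necessary. We obtain
$$\inf_{\nu\in\mathcal Q_1}\nu^m(R)=0.\tag{4}$$

*A prior no large part of which avoids $R$.* The shadow of $R$ is symmetric, invariant and not null. By minimality of $m$, it is conull.

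Fix $h\ge1$ and $\epsilon\in(0,1)$. By Lemma B.3 and the Lebesgue density theorem, there are disjoint cubes $B_v$, $v\in H_h$, such that independent uniform points in them put all edges in $R$ with probability at least $1-\epsilon^m/2$. Let
$$\nu_1=\sum_vw_v\,\mathrm{Unif}(B_v).$$

Let $\sigma\le\nu_1$ be a measure of mass greater than $\frac12+\frac m{2h}+\epsilon$, and put $I=\{v:\sigma(B_v)\ge\epsilon w_v\}$. Since $\sigma(\mathbf Z)\le w(I)+\epsilon$, Lemma B.2 shows that $I$ contains an edge $e$.

The box $\prod_{v\in e}B_v$ has $\sigma^m$-mass at least $\epsilon^m\prod_{v\in e}w_v$. Its part outside $R$ has $\sigma^m$-mass at most $\frac12\epsilon^m\prod_{v\in e}w_v$. Therefore
$$\sigma^m(R)\ge c:=\tfrac12\big(\epsilon\min_vw_v\big)^m.\tag{5}$$

*Comparing the two priors.* By (4), choose $\nu_0\in\mathcal Q_1$ with $\nu_0^m(R)<c$. For $g\in G$, the common part $\sigma=(g_\#\nu_0)\wedge\nu_1$ satisfies $\sigma^m(R)\le\nu_0^m(R)<c$, by invariance of $R$. Its mass is $1-\mathrm{TV}(g_\#\nu_0,\nu_1)$. So (5) forces
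$$\mathrm{TV}(g_\#\nu_0,\nu_1)\ge\tfrac12-\tfrac m{2h}-\epsilon\qquad\text{for all }g\in G.$$
For any $g_0,g_1\in G$, the triangle inequality gives
$$\mathrm{TV}\big((g_1g_0^{-1})_\#\nu_0,\nu_1\big)\le\mathrm{TV}(\nu_0,g_{0\#}P)+\mathrm{TV}(g_{1\#}P,\nu_1).$$
Taking infima yields $2\delta_1\ge\frac12-\frac m{2h}-\epsilon$. Let $h\to\infty$ and $\epsilon\to0$. Sharpness is shown in Appendix C.2. ∎

### B.5 Proof of Proposition 4.2

Assume $\delta_r<1$, and embed the output space in $[0,1]$. Apply Lemma B.1 to $\lfloor nt\rfloor$ with $\eta=1/n$. This gives $\nu_n\in\mathcal Q_r$ and a union $U_n$ of at most $(m!)^r$ intervals of length $1/n$, with $\nu_n^m(t\notin U_n)\le1/n$.

Choose $g\in G$ such that $\sigma=(g_\#P)\wedge\nu_n$ has mass at least $1-\delta_r-1/n$. For large $n$, identifiability gives
$$P^m(t\in U_n)\ge\sigma^m(t\in U_n)\ge(1-\delta_r-1/n)^m-1/n.$$
Along a subsequence, the intervals converge to at most $(m!)^r$ points. Every neighbourhood of this finite set has probability at least $(1-\delta_r)^m$, and hence so does the set. ∎

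## C EXAMPLES

In each example $\mathcal F$ is a group preserving $\mathcal P_z$, and $\theta=(\mathrm{id},P)$, so $G_\theta=\mathcal F$. We use the fact that any two atomless standard Borel probability spaces are isomorphic (Kechris, 1995, Thm. 17.41).

### C.1 Every Type Occurs

Identify each block, with its Gaussian measure, with $[0,1)$ and Lebesgue measure. Let $P$ be uniform, and let $\mathcal P_z$ consist of the positive product densities. Given $(q,C,\Gamma)$, let $\mathcal F$ be generated by:

- the nonsingular increasing bijections of each coordinate;
- the rotations modulo 1 of each coordinate in $C$;
- $\Gamma$, acting by coordinate permutations and reflections $v\mapsto-v\bmod1$;
- all nonsingular Borel automorphisms of each coordinate $j>q$.

The first family alone is transitive on $\mathcal P_z$, so $\delta_r=0$. It preserves the $(m!)^r$ coordinate rank cells. By the bound in Corollary 3.2, its invariant readouts are exactly the functions of those cells.

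The other three families respectively impose invariance under cyclic shifts, invariance under $\Gamma$, and no dependence on the columns $j>q$. For the last, interval exchanges realize any change of one column on a set of positive measure. The model therefore has type $(q,C,\Gamma)$.

### C.2 Two Clusters

Let $S$ be a half-space with $P(S)=3/4$, and let $\mathcal P_z$ contain all positive densities. Let $\mathcal F$ consist of the nonsingular Borel automorphisms that preserve or exchange $S$ and its complement.

The orbit of $P$ consists of the positive densities giving $S$ mass $1/4$ or $3/4$. The distance from $\nu$ to this orbit is the distance from $\nu(S)$ to $\{1/4,3/4\}$. Hence $\delta_1=1/4$.

Whether two codes lie on the same side is an identifiable, symmetric, nonconstant readout. Every symmetric function of the ranks of one feature is constant. So the conclusion of Theorem 4.1 fails.

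### C.3 Small Positive Radii

Fix $c>1$ and let $\mathcal P_z$ contain all positive densities. Let $\mathcal F$ be the group of nonsingular automorphisms $g$ for which $dg_\#P/dP$ takes values in $c^{\mathbb Z}$. The orbit of $P$ consists of all probability measures whose density relative to $P$ takes such values.

Any positive relative density can be rounded pointwise to an adjacent power of $c$. Since $P$ is atomless, we can choose where to round up so that the total mass stays 1. This gives $\delta_1\le(c-1)/2$. A relative density with an atomless distribution is at positive $L^1(P)$ distance from all functions with values in the closed set $c^{\mathbb Z}\cup\{0\}$. So $\delta_1>0$.
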